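\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{deff}{Definition}[section]
\newtheorem{lem}[deff]{Lemma}
\newtheorem{prop}[deff]{Proposition}
\newtheorem{corr}[deff]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}

\title{Short frequent breakdowns versus long rare ones\\ in unreliable Jackson networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stable Jackson networks whose servers break down independently, with exponential up and repair times, while customers keep joining the broken servers. We ask whether congestion falls when the breakdowns of one server are made shorter and proportionally more frequent. It does, in the increasing convex order for the total population, if the routing behind this server preserves the order of customers. This covers lines, trees and a feedback ring. In contrast, on every layout in which two different simple paths from the server meet again, we construct a network, with further unreliable servers upstream, whose mean population strictly increases. Thus among acyclic layouts the rule ``short and frequent is better'' is valid exactly for trees. For arbitrary routing we show that the rule holds for the mean when all breakdowns are sufficiently rare, and that the product form with effective service rates is a stochastic lower bound for the total population.
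\end{abstract}

\section{Introduction}

In this paper we consider the influence of the time scale of breakdowns on congestion in a queueing network. The model is a Jackson network in which server $i$ goes from $Up$ to $Down$ with intensity $\alpha_i$ and back with intensity $\beta_i$. A broken server does not work, but its queue keeps receiving customers. If customers were rerouted around broken servers, suitable rules would give a product form, see Sauer and Daduna \cite{SD}. Without rerouting the product form is lost already for one server (White and Christie \cite{WC}).

Lorek \cite{Lor} derived the exact asymptotic of the stationary distribution for one such server, and studied a two-server system with feedback. He compared the single server with the $M/M/1$ queue having the effective service rate $\mu\beta/(\alpha+\beta)$. He noted that the decay rate of the unreliable queue is at least the effective load, and that the unreliable queue depends on $\alpha$ and $\beta$ through more than their ratio. Our subject is this further dependence, in networks of any size.

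Replace $(\alpha_1,\beta_1)$ by $(c\alpha_1,c\beta_1)$ with $c>1$. The availability of server 1 and all the loads stay the same, and the breakdowns become shorter and more frequent. A standard rule of manufacturing says that this is an improvement, see Hopp and Spearman \cite{HS} and Li and Meerkov \cite{LM}. The rule is supported by exact results for one or two machines and by approximations for larger systems.

We show that its validity depends on the routing behind server 1. If this routing preserves the order of customers, the total population decreases in the increasing convex order, whatever the loads and whichever other servers are unreliable (Proposition \ref{prop:order}). If two different simple paths from server 1 meet again, then for suitable rates and a suitable unreliable network upstream the mean population strictly increases (Proposition \ref{prop:paradox}). For acyclic layouts these two cases are complementary (Corollary \ref{cor:iff}). The increase needs breakdowns that interact with each other: for any routing, the rule is correct to first order in the breakdown intensities (Proposition \ref{prop:rare}).

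The question is the analogue, for breakdowns in a network, of the conjectures of Ross \cite{Ross} on a queue with modulated arrivals. His first conjecture, that a constant rate is best, was proved by Rolski \cite{Rol}. The second, that faster modulation is better, holds under conditions on the environment (Chang, Chao and Pinedo \cite{CCP}, B\"auerle and Rolski \cite{BR}). Shmalo \cite{Shm} recently gave finite-state counterexamples to it. The environment of our server has only two states, so the failure found here is caused by the network. We are not aware of an earlier proof of the rule for lines of arbitrary length, nor of a counterexample within this model. The analogue of the first conjecture (Proposition \ref{prop:first}) is easier. We obtain it by adapting a comparison of service disciplines of the kind used by Righter and Shanthikumar \cite{RS}.

The positive results propagate inequalities for a value function event by event, a familiar method (see Koole \cite{Koo}). Two observations make it work here. The Hessian of the value function is a mixture of explicit matrices of rank one. Moreover, the product formula for regenerative phenomena (Kingman \cite{Kin}) reduces the comparison to pairs of instants between which the server is $Down$ all the time. The counterexample uses the fact that a ring of unreliable servers can act as a clock, turning a steady input into almost periodic pulses.

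Section 2 contains the model, the results and their discussion. Section 3 is devoted to the proofs.

\section{Unreliable networks and results}

\subsection{Description of networks}

There are $d$ single servers with unlimited waiting rooms. External customers arrive at server $i$ in a Poisson stream of intensity $\lambda_i\ge0$. While it is $Up$, the server works with intensity $\mu_i$. A served customer moves to server $j$ with probability $p_{ij}$, or leaves with probability $p_{i0}=1-\sum_{j\geq 1}p_{ij}$. The matrix $P=(p_{ij})_{i,j\geq1}$ has spectral radius less than one. We assume $p_{ii}=0$, since immediate feedback can be absorbed into $\mu_i$.

Let $U_i(t)$ be the indicator that server $i$ is $Up$. The processes $U_i$ are independent stationary two-state Markov chains, with breakdown intensity $\alpha_i\ge0$ and repair intensity $\beta_i>0$. They run whether or not the server is busy. A server with $\alpha_i=0$ is reliable.

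States and rates are row vectors, $e_i$ is the $i$th unit vector, $e_0=0$, and $|x|=\sum_ix_i$. Put $M=I-P$, and denote the rows of $P$ and $M$ by $p_i$ and $M_i$. The solution of the traffic equation is $\nu=\lambda M^{-1}$. We assume throughout that
\begin{equation}\label{eq:stab}
0<\rho_i:={\nu_i\over a_i\mu_i}<1,\qquad\mbox{where}\quad a_i={\beta_i\over\alpha_i+\beta_i}.
\end{equation}
Then the stationary vector $X$ of queue lengths exists and has moments of all orders (Lemma \ref{lem:fluid}). By Little's law, $\E|X|$ is proportional to the mean sojourn time in the network.

We write $X^{(c)}$ for the stationary vector when $(\alpha_1,\beta_1)$ is replaced by $(c\alpha_1,c\beta_1)$ and nothing else is changed. The relation $Y\le_{st}Y'$ (respectively $Y\le_{icx}Y'$) means that $\E\varphi(Y)\le\E\varphi(Y')$ for all increasing (respectively increasing convex) $\varphi$. A variable $G$ is geometric with parameter $\theta$ if $\PP(G\ge k)=\theta^k$ for $k\ge0$.

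\subsection{Results for arbitrary routing}

We begin with the comparison with the reliable network having the effective rates $a_i\mu_i$.

\begin{prop}\label{prop:first}
Assume (\ref{eq:stab}), and let $G_1,\dots,G_d$ be independent and geometric with parameters $\rho_1,\dots,\rho_d$. Then
$$G_1+\dots+G_d\le_{st}|X|.$$
\end{prop}

The next result concerns rare breakdowns.

\begin{prop}\label{prop:rare}
Assume $0<\nu_i<\mu_i$ for all $i$. There are strictly increasing functions $K_i$ on $[0,\infty)$, depending only on $\lambda,\mu$ and $P$, such that for the network with breakdown intensities $\varepsilon\alpha_i$ and repair intensities $\beta_i$ we have, as $\varepsilon\to0$,
$$\E|X|=\sum_i{\nu_i\over\mu_i-\nu_i}+\varepsilon\sum_i{\alpha_i\over\beta_i}\int_0^\infty K_i(t/\beta_i)e^{-t}dt+o(\varepsilon).$$
In particular, if $\alpha_1>0$ and $c>1$, then $\E|X^{(c)}|<\E|X^{(1)}|$ for all sufficiently small $\varepsilon>0$.
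\end{prop}

\subsection{Results for a given layout}

A {\sl layout} is a finite directed graph $\Gamma$, without loops or multiple edges, all of whose vertices can be reached from a distinguished vertex 1. A network {\sl fits} $\Gamma$ if the servers reachable from server 1, together with the edges $i\to j$ between them for which $p_{ij}>0$, form a subgraph of $\Gamma$. The remaining servers are unrestricted, and they may send customers to any server.

\begin{deff}
A layout is {\sl order preserving} if, of any two walks from vertex 1 that end at the same vertex, one is an initial segment of the other.
\end{deff}

Examples are a line, a tree directed away from 1, a cycle through 1, and a tree whose branches end in disjoint cycles. Customers may enter or leave the network at every server. The feedback system of \cite{Lor} fits a cycle of length two.

Our main results are the following two.

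\begin{prop}\label{prop:order}
Assume (\ref{eq:stab}) and that the network fits an order preserving layout. Then
$$|X^{(c')}|\le_{icx}|X^{(c)}|\qquad\mbox{for all }\ 0<c<c'.$$
\end{prop}

\begin{prop}\label{prop:paradox}
Let $\Gamma$ be a layout in which some vertex can be reached from 1 by two different simple paths. Let $\alpha_1,\beta_1>0$ and $c>1$ be arbitrary. Then there is a network which fits $\Gamma$, satisfies (\ref{eq:stab}), has the given intensities at server 1, and for which
$$\E|X^{(c)}|>\E|X^{(1)}|.$$
All servers reachable from server 1, other than server 1 itself, can be taken reliable.
\end{prop}

In an acyclic graph every walk is a simple path, so the two propositions give a characterization.

\begin{corr}\label{cor:iff}
For an acyclic layout $\Gamma$ the following are equivalent:
\begin{itemize}
\item[(i)] $\E|X^{(c)}|$ is nonincreasing in $c$ for every network which fits $\Gamma$ and satisfies (\ref{eq:stab});
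\item[(ii)] $|X^{(c)}|$ is $\le_{icx}$-nonincreasing in $c$ for every such network;
\item[(iii)] $\Gamma$ is a tree directed away from 1.
\end{itemize}
\end{corr}

\noindent{\bf Remark: Several servers.}
Proposition \ref{prop:order} can be applied to one server after another. In a line, a ring, a splitting tree or a merging tree, speeding up the breakdowns and repairs of any set of servers therefore decreases the total population in the order $\le_{icx}$.

\medskip\noindent{\bf Remark: Why longer breakdowns can be better.}
In our example two batches pass through server 1, each shortly before a deadline at a server downstream. The losses caused by the two delays partly overlap, so it is cheaper to miss both deadlines together than to miss them on separate occasions. Each deadline is missed with probability close to $1-a_1$ at either speed. Longer breakdowns make the two misses coincide more often.

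\medskip\noindent{\bf Remark: What is not settled.}
The network in Proposition \ref{prop:paradox} is large and the increase is small. It contains unreliable servers upstream whose intensities are kept fixed. Apart from the cases covered by Propositions \ref{prop:rare} and \ref{prop:order}, we do not know whether the mean is monotone when server 1 is the only unreliable server, or when all servers are speeded up by a common factor. Also, some layouts with cycles are covered by neither Proposition \ref{prop:order} nor Proposition \ref{prop:paradox}.

\section{Proofs}

All functions on $\mathbb{Z}_+^d$ below have at most polynomial growth. The jump intensities are bounded, so expectations at finite times are finite and may be differentiated in time.

\subsection{Tokens and value functions}

Put $D_jv(x)=v(x+e_j)-v(x)$. Let $\nabla v$ be the column vector $(D_jv)_j$ and let $Hv$ be the matrix $(D_jD_kv)_{j,k}$. Define
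$$\Delta_iv(x)=M_i\nabla v(x)=v(x+e_i)-\sum_{j=0}^dp_{ij}v(x+e_j),\qquad B_iv(x)=1_{\{x_i>0\}}\Delta_iv(x-e_i).$$
Given the statuses, server $i$ receives {\sl tokens} in a Poisson stream of intensity $\mu_iU_i(t)$. A token serves one customer if there is one, and is {\sl unused} otherwise. It acts on functions as $T_i=I-B_i$. Thus the queue length process has the generator
$$\LL_t=\sum_j\lambda_jD_j-\sum_i\mu_iU_i(t)B_i .$$
We denote its transition operators by $\mathbf{P}_{s,t}$.

Let $J_i$ be the identity matrix with row $i$ replaced by $p_i$. It is the transition matrix of a single particle which moves only if it is at $i$.

\begin{lem}\label{lem:token}
If $x_i>0$, then $\nabla T_iv(x)=T_i\nabla v(x)$ and $HT_iv(x)=T_iHv(x)$. If $x_i=0$, then
\begin{equation}\label{eq:token}
\nabla T_iv(x)=J_i\nabla v(x),\qquad HT_iv(x)=J_i\,Hv(x)\,J_i^{\top}+\Big(\sum_{j=0}^dp_{ij}\Delta_iv(x+e_j)\Big)e_i^\top e_i .
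\end{equation}
\end{lem}

\begin{proof}
On $\{x_i>0\}$ the operator $T_i$ is a mixture of translations, which gives the first claim. Let $x_i=0$. If $y_i=0$, then $T_iv(y)=v(y)$ and $D_iT_iv(y)=\sum_{j\ge1}p_{ij}D_jv(y)$. This gives the gradient and all entries of the Hessian except $(i,i)$. That entry equals
$$\sum_{j=0}^dp_{ij}\big[v(x+e_i+e_j)-2v(x+e_j)\big]+v(x).$$
Substituting $v(x+e_i+e_j)=\Delta_iv(x+e_j)+\sum_{k=0}^dp_{ik}v(x+e_j+e_k)$ finishes the proof.
\end{proof}

Let $\mathcal{S}$ be the cone of column vectors $\delta$ with $M\delta\ge0$. It contains $\one=(1,\dots,1)^\top$, and its elements are nonnegative because $M^{-1}\ge0$. We have
\begin{equation}\label{eq:MJ}
M_iJ_i=0,\qquad M_kJ_i=M_k+p_{ki}M_i\quad(k\ne i).
\end{equation}
Hence $J_i\mathcal{S}\subset\mathcal{S}$. Also $J_i\delta\le\delta$ for $\delta\in\mathcal{S}$.

Let $\mathcal{D}$ be the set of all vectors
$$J_{l_1}\cdots J_{l_k}\one\qquad\mbox{and}\qquad J_{l_1}\cdots J_{l_k}e_m^\top,\qquad k\ge0,\quad 1\le m,l_1,\dots,l_k\le d .$$
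Let $\mathcal{H}$ be the closed convex cone generated by the matrices $\delta\delta^\top$, $\delta\in\mathcal{D}$. Its elements are positive semidefinite. We call $v$ {\sl monotone} if $\Delta_iv\ge0$ for all $i$, that is, if $\nabla v$ takes values in $\mathcal{S}$. Let $\KK$ be the class of monotone functions with $Hv(x)\in\mathcal{H}$ for all $x$.

\begin{lem}\label{lem:cone}
For any paths of the statuses, $\mathbf{P}_{s,t}$ preserves monotone functions and preserves $\KK$. The function $\varphi(|x|)$ is monotone if $\varphi$ is increasing, and belongs to $\KK$ if $\varphi$ is also convex.
\end{lem}

\begin{proof}
Both classes are preserved by translations and, by Lemma \ref{lem:token}, by each $T_i$. The operator $\mathbf{P}_{s,t}$ is a mixture of products of these. For $v(x)=\varphi(|x|)$, the gradient is a first difference of $\varphi$ times $\one$, and the Hessian is a second difference of $\varphi$ times $\one\one^\top$.
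\end{proof}

We also need the pathwise meaning of the gradient. Run the network from $x$ and from $x+e_j$ with the same arrivals and tokens, giving the extra customer the lowest priority. This customer moves only at tokens which are unused in the first network. If in $(s,t]$ these tokens occur at the servers $m_1,\dots,m_n$, in this order, then
$$\nabla\mathbf{P}_{s,t}g(x)=\E_x\big[J_{m_1}\cdots J_{m_n}\nabla g(X(t))\big].$$
If server $i$ is $Down$ throughout $(s,t)$, no $m_l$ equals $i$, and therefore
\begin{equation}\label{eq:extra}
\Delta_i\mathbf{P}_{s,t}g(x)=\E_x\big[(e_i-q)\nabla g(X(t))\big],\qquad q=p_iJ_{m_1}\cdots J_{m_n}.
\end{equation}

\subsection{The fluid network and stability}

Consider a fluid network with routing $P$, cumulative inputs $A(t)$ and cumulative capacities $S(t)$, and put $N=A-SM$. Call a path $N+yM$ {\sl feasible} if it is nonnegative and $y$ is nonnegative and nondecreasing. The content $b$ of the initially empty network is the feasible path with the least $y$ (see \cite{HR} and \cite[Chapter 7]{CY}). Since $M\one\ge0$, it minimizes the total content at every time. Hence $|b(t)|$ is a convex function of $N$, and it does not increase when capacity is added.

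If $N$ has stationary increments, the stationary content is the increasing limit of the contents started empty at $-T$, as $T\to\infty$ (Kella and Whitt \cite{KW}). We use the following standard bound. For every vector $\zeta$ with $\zeta M^{-1}\le0$,
\begin{equation}\label{eq:KW}
|b(0)|\le\sum_j\Xi_j,\qquad\Xi_j=\sup_{s\ge0}\big(N_j(0)-N_j(-s)-\zeta_js\big).
\end{equation}
Indeed, the path whose $j$th coordinate at time $-s$ is $\Xi_j-N_j(0)+N_j(-s)+\zeta_js$ is feasible on every interval $[-T,0]$.

Let $b^\theta$ be the stationary content for the input rates $\lambda_i$ and the capacity rates $\theta\mu_iU_i(t)$, where $\theta>\max_i\rho_i$. The mean drift of $N$ is $\sum_i(\nu_i-\theta a_i\mu_i)M_i$. We may take $\zeta$ slightly larger than this drift in each coordinate. Then (\ref{eq:KW}) and the Chernoff bound for finite Markov chains show that $|b^\theta|$ has moments of all orders.

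\begin{lem}\label{lem:fluid}
Assume (\ref{eq:stab}). The network is ergodic and $\E|X|\ge\E|b^1|$. For $\max_i\rho_i<\theta<1$,
\begin{equation}\label{eq:upper}
|X|\le_{st}G_1+\dots+G_d+\Poi(|b^\theta|),
\end{equation}
where the $G_i$ are geometric with parameter $\theta$, the last term is mixed Poisson, and all terms are independent. If all $\lambda_i$ and $\mu_i$ are multiplied by $\ell$, then the mean population divided by $\ell$ tends to $\E|b^1|$ as $\ell\to\infty$.
\end{lem}

\begin{proof}
Condition on the statuses, and start the network and the fluid network empty at time 0. The fluid content satisfies $b'=\lambda-oM$, with outflow rates $o_i\le\theta\mu_iU_i$. Let $Y(s)$ have independent coordinates $G_i+\Poi(b_i(s))$. Its law $\omega$ satisfies $\omega(x+e_i)\ge\theta\omega(x)$. Therefore $\E B_iv(Y(s))\ge\theta\E\Delta_iv(Y(s))$ for monotone $v$.

Take an increasing $\varphi$ and put $v_s=\mathbf{P}_{s,t}\varphi(|\cdot|)$. For almost every $s$,
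$${d\over ds}\E v_s(Y(s))=\E\big[-\LL_sv_s+b'(s)\nabla v_s\big]=\sum_i\big(\mu_iU_i(s)\E B_iv_s-o_i(s)\E\Delta_iv_s\big)\ge0,$$
with all functions evaluated at $Y(s)$. Thus
$$\E\varphi(|X(t)|)=v_0(0)\le\E v_0(Y(0))\le\E\varphi(|Y(t)|).$$
After averaging over the statuses, all moments of $|X(t)|$ are bounded in $t$. This gives ergodicity, convergence of moments and (\ref{eq:upper}).

The conditional mean of $X(t)$ given the statuses is a feasible path for $\theta=1$, with $y_i$ the expected number of unused tokens at server $i$. This gives the lower bound.

After scaling by $\ell$, the mean population lies between $\ell\,\E|b^1|$ and $\ell\,\E|b^\theta|+d\theta/(1-\theta)$. The function $\theta\mapsto\E|b^\theta|$ is finite and convex near $\theta=1$, hence continuous there. The last claim follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:first}}

Start the network empty, with all servers $Up$. The {\sl productive clock} of server $i$ runs when the server is busy and $Up$. On this clock, completions and breakdowns form independent Poisson processes of intensities $\mu_i$ and $\alpha_i$, and each breakdown carries its repair time. Breakdowns of an idle server are generated separately.

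Let $\tau_i(n)$ be the productive time between completions $n-1$ and $n$, plus the repair times of the breakdowns between them on this clock. If $s_i(k)$ is the time of the $k$th arrival at server $i$ and $t_i(n)$ is the time of its $n$th completion, then
\begin{equation}\label{eq:fifo}
t_i(n)\ge s_i(k)+\tau_i(k)+\dots+\tau_i(n),\qquad k\le n .
\end{equation}

Construct a second network from the same external arrivals and the same marked Poisson processes. The $n$th completion at server $i$ is routed in the same way in both networks. In the second network a repair is attached to the customer being served when the breakdown occurs. The server always attends to the customer who arrived last. It works off this customer's repair, if there is one, and otherwise runs its productive clock. Idle servers do not break down.

By the lack of memory, this is a network of preemptive last come first served queues, with independent phase-type service times of mean $\mu_i^{-1}(1+\alpha_i/\beta_i)=1/(a_i\mu_i)$. The stationary queue lengths of such a network are independent and geometric with parameters $\rho_i$ (\cite{BCMP}, \cite[Section 3.3]{Kel}).

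We show that every completion occurs in the second network no later than in the first. We use induction over the completions of the first network in chronological order. Consider the one at time $t_i(n)$. By the induction hypothesis, for each $k\le n$ the $k$th arrival at server $i$ of the second network occurs by time $s_i(k)$.

Suppose this server has made fewer than $n$ completions by $t_i(n)$. Then it is busy at that time, and its busy period began with an arrival number $k\le n$. At that moment no repair was outstanding and the clock stood at completion $k-1$. By (\ref{eq:fifo}), the server has since been busy for at least $\tau_i(k)+\dots+\tau_i(n)$. This is enough to reach completion $n$, a contradiction.

Thus the second network never contains more customers than the first. It remains to let time tend to infinity. \qed

\subsection{Proof of Proposition \ref{prop:rare}}

\subsubsection{The first order term}

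Let $\LL$, $\pi$ and $m_0$ be the generator, the product form distribution and the mean population of the reliable network. Write $f(x)=|x|$ and
$$h(x)=\int_0^\infty\big(e^{t\LL}f(x)-e^{t\LL}f(0)\big)dt .$$
Here $D_jh(x)$ is the mean sojourn time of an extra customer of the lowest priority. It is at most the mean time needed to empty the network from $x+e_j$, which is $O(1+|x|)$ for a stable Jackson network \cite{FMMS}. So $h$ is finite and $\LL h=m_0-f$. By Lemma \ref{lem:cone}, $h\in\KK$.

In the stationary unreliable network, the generator applied to $h$ has mean zero. This gives
\begin{equation}\label{eq:pert}
\E|X|-m_0=\sum_i\PP(U_i=0)\,\E\big[\mu_iB_ih(X)\,\big|\,U_i=0\big].
\end{equation}
The statuses can be coupled so that capacities increase as $\varepsilon$ decreases. By (\ref{eq:upper}), the moments of $|X|$ therefore stay bounded as $\varepsilon\to0$. Every limit point of the law of $X$ is stationary for $\LL$, so this law tends to $\pi$.

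Given $U_i=0$, the elapsed repair time is exponential with intensity $\beta_i$. The state at the breakdown is independent of it and has the stationary law conditioned on $U_i=1$. In between, the other servers are $Up$ with probability tending to one. Put $\LL^i=\LL+\mu_iB_i$, the generator with server $i$ stopped. Since $B_ih$ grows at most linearly, (\ref{eq:pert}) yields the stated expansion with
$$K_i(t)=\mu_i\,\pi\big(e^{t\LL^i}B_ih\big).$$

\subsubsection{Monotonicity of $K_i$}

We have $\mu_iB_ih=\LL^ih+f-m_0$. With $w=e^{t\LL^i}h\in\KK$, it follows that
$$K_i'(t)=\pi\big(\LL^ie^{t\LL^i}f\big)+\pi\big(\LL^i\LL^iw\big).$$
By the product form, $\pi(\LL^ig)=\mu_i\pi(B_ig)=\nu_i\pi(\Delta_ig)$ for every $g$. The first term is thus $\nu_i\pi(\Delta_ie^{t\LL^i}f)$. By (\ref{eq:extra}), this is $\nu_i$ times the probability that an extra customer, just served at the stopped server $i$, leaves the network by time $t$. It is positive for $t>0$.

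For the second term, Lemma \ref{lem:token} and (\ref{eq:MJ}) give
$$\Delta_i\LL^iw=\LL^i\Delta_iw+\sum_{j\ne i}\mu_jp_{ij}1_{\{x_j=0\}}\Delta_jw .$$
Consequently,
$$\pi\big(\LL^i\LL^iw\big)=\nu_i^2\,\pi\big(M_i\,Hw\,M_i^\top\big)+\nu_i\sum_{j\ne i}\mu_jp_{ij}\,\pi\big(1_{\{x_j=0\}}\Delta_jw\big)\ge0 .$$
Hence $K_i'(t)>0$ for $t>0$. \qed

\subsection{Proof of Proposition \ref{prop:order}}

\subsubsection{Two tokens separated by a breakdown}

\begin{lem}\label{lem:two}
Let the network fit an order preserving layout, and let server 1 be $Down$ throughout $(s,t)$. Then $B_1\mathbf{P}_{s,t}B_1v\ge0$ for every $v\in\KK$.
\end{lem}

\begin{proof}
By (\ref{eq:extra}), it is enough to show that $(e_1-q)\nabla B_1v(x)\ge0$ for every $x$ and every $q=p_1J_{m_1}\cdots J_{m_n}$. If $x_1=0$, this expression is $(1-q_1)\Delta_1v(x)\ge0$. If $x_1>0$, it equals $(e_1-q)\,Hv(x-e_1)\,(e_1-p_1)^\top$. So we need
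\begin{equation}\label{eq:sign}
(e_1\delta-q\delta)(e_1\delta-p_1\delta)\ge0\qquad\mbox{for all }\delta\in\mathcal{D}.
\end{equation}
If $\delta=J_{l_1}\cdots J_{l_k}\one$, then $\delta\in\mathcal{S}$. Hence $q\delta\le p_1\delta\le e_1\delta$, and (\ref{eq:sign}) holds.

Now let $\delta=J_{l_1}\cdots J_{l_k}e_m^\top$. The numbers $e_1\delta$, $p_1\delta$ and $q\delta$ are the probabilities that three particles end at $m$ after the moves $l_1,\dots,l_k$. The first particle starts at server 1. The second has already made one step from server 1. The third has made one step from server 1 and has then been exposed to the moves $m_1,\dots,m_n$.

If $m$ cannot be reached from 1, all three probabilities vanish. Otherwise all walks of positive probability from 1 to $m$ are initial segments of a single, finite or infinite, walk $1=w_0,w_1,w_2,\dots$. A particle can end at $m$ only by following this walk. If it does so, its index on the walk evolves deterministically: it goes from $j$ to $j+1$ at a move of server $w_j$. (If the walk is finite, add an absorbing index after its end.) Thus a particle with final index $j$ ends at $m$ with probability
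$$1_{\{w_j=m\}}\;p_{w_0w_1}\cdots p_{w_{j-1}w_j}.$$
Common moves preserve the order of the indices, so the first particle has the smallest final index. The product above is nonincreasing in $j$. Hence either $e_1\delta=0$, or $e_1\delta$ is the largest of the three probabilities. In both cases (\ref{eq:sign}) holds.
\end{proof}

\subsubsection{An identity for the status process}

For $t_1<\dots<t_k$, the status $U$ of server 1 at speed $c$ satisfies
\begin{equation}\label{eq:regen}
\E\prod_{l=1}^kU(t_l)=a_1\prod_{l=2}^kr(t_l-t_{l-1}),\qquad r(t)=a_1+(1-a_1)e^{-c(\alpha_1+\beta_1)t}.
\end{equation}
Let $\tilde U$ and $\tilde r$ correspond to the speed $c'$, so that $\tilde r\le r$. Fix a grid $t_1<\dots<t_n$, and regard $U$ and $\tilde U$ as vectors of their values on it. For $F:\{0,1\}^n\to\mathbb{R}$, let $\partial_jF$ be the value of $F$ at $u_j=1$ minus its value at $u_j=0$.

\begin{lem}\label{lem:identity}
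We have
$$\E F(U)-\E F(\tilde U)=a_1\sum_{j<k}(r-\tilde r)(t_k-t_j)\;\E\,\partial_j\partial_kF(U^{jk}).$$
Here the coordinates of $U^{jk}$ before $j$ are distributed as those of $U$ given $U(t_j)=1$. The coordinates after $k$ are independent of them and distributed as those of $\tilde U$ given $\tilde U(t_k)=1$. All coordinates strictly between $j$ and $k$ are zero.
\end{lem}

\begin{proof}
By linearity it suffices to take $F(u)=\prod_{l\in I}u_l$. The term $(j,k)$ vanishes unless $j$ and $k$ are consecutive elements of $I$. In that case, by (\ref{eq:regen}), it is $a_1$ times a product over the gaps of $I$. The factor is $r$ for the earlier gaps, $r-\tilde r$ for the gap $(j,k)$, and $\tilde r$ for the later gaps. The sum telescopes to $a_1(\prod r-\prod\tilde r)$.
\end{proof}

\subsubsection{The comparison}

Fix $T$ and an increasing convex Lipschitz function $\varphi$. Start the network empty and condition on the statuses of servers $2,\dots,d$. Put $t_j=jT/n$. Let $F(u)$ be the value of $\E\varphi(|X(T)|)$ when server 1 has status $u_j$ on $(t_{j-1},t_j]$.

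Take $j<k$, and suppose that the coordinates between them are zero. For $s\in[t_{j-1},t_j]$ and $t\in[t_{k-1},t_k]$, let server 1 be $Up$ on $(t_{j-1},s]$, $Down$ on $(s,t]$ and $Up$ on $(t,t_k]$. The generators for the two statuses differ by $\mu_1B_1$. Differentiating in $s$ and $t$ and then integrating, we obtain
$$\partial_j\partial_kF(u)=\mu_1^2\int_{t_{j-1}}^{t_j}\!\int_{t_{k-1}}^{t_k}\big(\mathbf{P}_{0,s}B_1\mathbf{P}_{s,t}B_1\mathbf{P}_{t,T}\,\varphi(|\cdot|)\big)(0)\,dt\,ds .$$
This is nonnegative by Lemmas \ref{lem:cone} and \ref{lem:two}. Lemma \ref{lem:identity} now gives $\E F(U)\ge\E F(\tilde U)$.

As $n\to\infty$, the discretized status differs from the true one on a set whose length tends to zero. The corresponding token streams can be coupled to agree with probability tending to one, and the population is bounded by the number of arrivals. So the inequality holds for the true status processes. Average over the other statuses and let $T\to\infty$, using the convergence of moments from Lemma \ref{lem:fluid}. We get $\E\varphi(|X^{(c)}|)\ge\E\varphi(|X^{(c')}|)$. General increasing convex $\varphi$ follow by monotone convergence. \qed

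\subsection{Proof of Proposition \ref{prop:paradox}}

We first find a fluid example with three servers and a periodic input. Then we approximate this input by the output of a ring of unreliable servers. Finally we return to discrete customers.

Write $a=a_1$ and $\kappa=\alpha_1+\beta_1$. The unit of time can be changed at the end, so we may give server 1 the intensities $s\alpha_1/\varepsilon$ and $s\beta_1/\varepsilon$. Here $s\in\{1,c\}$ is the speed and $\varepsilon$ is small. Constants may depend on $\alpha_1,\beta_1$ and $c$.

\subsubsection{A fluid example with periodic input}

Put
$$k=\varepsilon^4,\qquad u=\varepsilon^6,\qquad w=2-2\varepsilon-2k+3u,\qquad\Theta=1000/a .$$
Servers 2 and 3 are reliable. The rates and the routing are
$$\mu_1=1/k,\quad\mu_2=1,\quad\mu_3=2,\qquad p_{12}=k,\quad p_{13}=1-k,\quad p_{23}=1,\quad p_{30}=1 .$$
The input has period $\Theta$ and consists of four instantaneous batches:
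$$\begin{array}{l|cccc}
j&1&2&3&4\\\hline
\mbox{time }t_j&0&u&\varepsilon&\varepsilon+k\\
\mbox{server}&1&3&1&2\\
\mbox{mass }w_j&u&1&1&w
\end{array}$$
The total mass in one period is $\sigma=2+u+w\le4$.

For any input $A$, let $|A|$ be the measure of the total input. Between inputs, the quantity $3b_1+2b_2+b_3$ decreases at rate at least $U_1(t)$ whenever it is positive. Each unit of input increases it by at most 3. So if the network is nonempty at time 0 and its busy period began at $-t$, then
\begin{equation}\label{eq:work}
0<|b(0)|\le3|A|[-t,0]-\int_{-t}^0U_1(v)\,dv .
\end{equation}

Let $\mathcal{I}=\int_0^\Theta|b(t)|dt$ in the periodic steady state. Call the period {\sl good} if the network is empty just before time 0 and server 1 is $Up$ for a total time of at least $2k$ in $[\varepsilon,1/2]$. By (\ref{eq:work}), failure of the first condition implies $\int_{-t}^0U_1<at/2$ for some $t\ge1$. The Chernoff bound shows that the period is good except with probability $O(e^{-\gamma/\varepsilon})$, for some $\gamma>0$. Also by (\ref{eq:work}), $\E\mathcal{I}^2$ is bounded in $\varepsilon$. Periods that are not good thus contribute an exponentially small amount to $\E\mathcal{I}$.

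Consider a good period. Server 1 is empty by time $1/2$. Let $x\in[0,u]$ be the total content just before time $u$. During the period, server 1 sends the mass $k(1+u)$ to server 2. Let $z$ be the part of this mass which server 2 has not processed by time $\varepsilon+k$.

Since $w>1/2$, server 2 is busy from $\varepsilon+k$ until $T=\varepsilon+k+w+z$. The second batch keeps server 3 busy from $u$ until after $1/2$. From time $1/2$ on, server 3 receives fluid at rate at most 1, so once it is empty it stays empty. Hence, for $u\le t<\Theta$, the part of the mass $\sigma$ which has not left the network by time $t$ is
$$\max\big\{2+w+x-2(t-u),\ T-t,\ 0\big\}.$$
The two sloping lines meet at the height $2T-(2+w+x+2u)=u-x+2z\ge0$. We integrate, and subtract the contribution of the mass which has not yet arrived. This gives
$$\mathcal{I}=C_\varepsilon+\Psi(x,z)+O(u^2),\qquad\Psi(x,z)={(2+w+x)^2\over4}+{(u-x+2z)^2\over4},$$
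where $C_\varepsilon$ is deterministic and does not depend on $s$. The error term comes from the interval $[0,u]$.

Put $\xi=1-U_1(0)$ and $\xi'=1-U_1(\varepsilon)$.
\begin{itemize}
\item Except with probability $O(u/\varepsilon)$, the status is constant on $[0,u]$. Then $x=u\xi$, because with server 1 $Up$ the first batch leaves the network by time $ku+u/2$.
\item Except with probability $O(k/\varepsilon)$, the status is constant on $[\varepsilon,\varepsilon+k]$. Then $|z-k\xi'|\le ku$. Indeed, if server 1 is $Up$, it feeds server 2 at rate 1 throughout this interval. If it is $Down$, it holds the whole third batch.
\end{itemize}
On the range of $(x,z)$ we have $\partial\Psi/\partial x=O(1)$ and $\partial\Psi/\partial z=O(k)$. Therefore
$$\E\mathcal{I}=C_\varepsilon+\E\Psi(u\xi,k\xi')+O\big(u^2/\varepsilon+k^3/\varepsilon+k^2u\big),$$
and the error is $O(\varepsilon^{11})$.

Now $\Psi(x,z)$ is a function of $x$, plus a function of $z$, minus $xz$. The separate laws of $\xi$ and $\xi'$ do not depend on $s$, while $\E\xi\xi'=(1-a)^2+a(1-a)e^{-s\kappa}$. Since $uk=\varepsilon^{10}$, we obtain
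\begin{equation}\label{eq:gap}
\E\mathcal{I}\big|_{s=c}-\E\mathcal{I}\big|_{s=1}=a(1-a)\big(e^{-\kappa}-e^{-c\kappa}\big)\varepsilon^{10}+O(\varepsilon^{11}).
\end{equation}
We fix $\varepsilon$ so small that this is positive.

For a stationary input $A$ independent of $U_1$, let $f_s(A)$ be the stationary mean content of the three servers. Let $A^*$ be the periodic input with a uniformly distributed phase. Then $f_s(A^*)=\E\mathcal{I}/\Theta$, so (\ref{eq:gap}) says that $f_c(A^*)>f_1(A^*)$.

\subsubsection{Continuity in the input}

Put $\Xi(A)=\sup_{t\ge0}\big(|A|[-t,0]-at/6\big)$.

\begin{lem}\label{lem:cont}
Let stationary inputs $A^n$ converge in distribution to $A$, as random measures with the vague topology, and let $\sup_n\E\,\Xi(A^n)^2<\infty$. Then $f_s(A^n)\to f_s(A)$.
\end{lem}

\begin{proof}
By Fatou's lemma, $\Xi(A)$ satisfies the same moment bound. By (\ref{eq:work}), the stationary contents are bounded in $L^2$.

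The stationary network agrees at time 0 with the network started empty at $-T$, unless its busy period began before $-T$. By (\ref{eq:work}), this requires $3\Xi(A^n)+at/2\ge\int_{-t}^0U_1$ for some $t\ge T$. The probability of this event tends to zero as $T\to\infty$, uniformly in $n$, and the same holds for $A$.

It remains to prove convergence in distribution for fixed $T$. The cumulative output of a fluid server at time $t$ is the infimum, over $t'\le t$, of its input before $t'$ plus its capacity in $(t',t]$. The capacity rates are bounded, so vague convergence of the inputs implies uniform convergence of the outputs. We apply this to servers 1, 2 and 3 in turn. By stationarity, $A$ almost surely has no atom at $-T$ or at 0. Hence the contents at time 0 converge.
\end{proof}

\subsubsection{A ring of gates}

Arrange {\sl gates} $0,1,\dots,n-1$ in a ring. The gates open at the points of independent Poisson processes of intensity $n/\Theta$. An opening gate passes its whole content at once to the next gate, with one exception. For $j=1,\dots,4$, gate $\lfloor nt_j/\Theta\rfloor$ diverts the fraction $\eta w_j$ of it to the server of batch $j$. These four gates are distinct for large $n$, and $\eta>0$ is small. Fluid enters gate 0 at the constant rate $\sigma/\Theta$. Let $V$ be the stationary content of the ring and let $A^{n,\eta}$ be its output.

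A drop of fluid walks around the ring with Poisson steps of intensity $n/\Theta$. It keeps the fraction $\prod_j(1-\eta w_j)$ of its mass in each lap. Let $Z_t$ be the number of steps made by time 0 by the drop which entered at $-t$, and let $\omega_t$ be the fraction of its mass that remains. Then
$$V(0)={\sigma\over\Theta}\int_0^\infty\omega_t\,dt .$$
If $Z_t\ge nt/(2\Theta)$, then $\omega_t\le\exp\{-\eta\sigma(t/(2\Theta)-1)\}$. The opposite event has probability at most $e^{-t/(8\Theta)}$. So for small $\eta$,
\begin{equation}\label{eq:V}
V(0)\le{3\over\eta}+V'(0),\qquad V'(0)={\sigma\over\Theta}\int_0^\infty1_{\{Z_t<nt/(2\Theta)\}}dt .
\end{equation}
By Minkowski's inequality, all moments of $V'$ are bounded uniformly in $n$ and $\eta$. Moreover, $\omega_{t/\eta}\to e^{-\sigma t/\Theta}$ in probability as $\eta\to0$. Together with the same bounds, this gives $\eta V(0)\to1$ in $L^1$.

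Drops cannot pass each other. If a drop at gate 0 at time $-t$ makes $Z$ steps by time 0, then every drop present at $-t$ makes at most $Z+n$ steps. It therefore loses at most the fraction $\eta\sigma(Z/n+2)$ of its mass. Using (\ref{eq:V}) at time $-t$, we get
$$|A^{n,\eta}|(-t,0]\le\sigma t/\Theta+V'(-t)+3\sigma(Z/n+2).$$
Here $Z$ is Poisson with mean $nt/\Theta$, and $4\sigma/\Theta<a/12$. Summing second moments of positive parts over integer $t$ shows that $\E\,\Xi(A^{n,\eta})^2$ is bounded uniformly in $n$ and in small $\eta$.

Almost surely, at some time in the past, $n$ successive openings occurred in the order $0,1,\dots,n-1$. All fluid which entered before them has travelled in a single lump since. The mass of the younger fluid is bounded independently of $\eta$. Thus $\eta$ times the mass of the lump tends to one, and the output of the younger fluid on a bounded interval tends to zero.

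It follows that $A^{n,\eta}\to A^n$ in distribution as $\eta\to0$. The input $A^n$ delivers the mass $w_j$ to the server of batch $j$ whenever a single stationary Poisson walker leaves gate $\lfloor nt_j/\Theta\rfloor$. The position of this walker is uniform, so the law of large numbers gives $A^n\to A^*$ as $n\to\infty$. Applying Lemma \ref{lem:cont} twice, we can fix $n$ and $\eta$ such that
$$f_c(A^{n,\eta})>f_1(A^{n,\eta}).$$

\subsubsection{From gates to unreliable servers}

Replace each gate by an unreliable fluid server with repair intensity $n/\Theta$, breakdown intensity $\alpha$ and service rate $\alpha^2$. Let $V_\alpha$ and $A_\alpha$ be the stationary content and the output of this ring. We let $\alpha\to\infty$.

First we bound $V_\alpha$. Lower the service rates to $C\alpha$, with a constant $C$ such that $Cn/\Theta$ exceeds twice every flow rate in the ring. This can only increase the content. Each $Up$ period now provides an exponential capacity of mean $C$, and the $Down$ periods are exponential with mean $\Theta/n$. Chernoff bounds for the cumulative capacities therefore hold uniformly for large $\alpha$. By (\ref{eq:KW}), all moments of $V_\alpha$ are bounded for large $\alpha$. Since $|A_\alpha|(-t,0]\le V_\alpha(-t)+\sigma t/\Theta$, the second moment of $\Xi(A_\alpha)$ is bounded as well.

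Return to the rates $\alpha^2$ and fix an interval $[-T,T]$. As $\alpha\to\infty$, the $Up$ periods in it shrink to the opening times of the gates, and the capacity of each tends to infinity in probability. So, with probability tending to one, they are disjoint and each can pass more than $V_\alpha(-T)+2T\sigma/\Theta$. On this event the ring acts as the ring of gates, except that the transfers take a vanishing time.

The content at time $-T$ is tight. In the ring of gates, its contribution to the output on a fixed bounded interval tends to zero in probability as $T\to\infty$. Hence $A_\alpha\to A^{n,\eta}$ in distribution. By Lemma \ref{lem:cont}, we can fix a large $\alpha$ such that
\begin{equation}\label{eq:final}
f_c(A_\alpha)>f_1(A_\alpha).
\end{equation}

\subsubsection{The network on the layout $\Gamma$}

Take two different simple paths in $\Gamma$ from 1 to the same vertex. They share an initial segment and then separate. Follow the second path until it first meets the first path again, and call this vertex 3. We obtain a stem starting at 1, possibly trivial, followed by two internally disjoint branches ending at 3. At least one branch has an interior vertex, which we call 2.

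Place the three servers of the fluid example at the vertices 1, 2 and 3. At the end of the stem, send the fraction $k$ of the flow into the branch containing 2, and the rest into the other branch. At all other vertices of the stem and the branches, put reliable servers of rate $2/k$. Their inflow rate never exceeds $1/k$, so they hold no fluid and change nothing. The rest of $\Gamma$ is not used.

Together with the ring, we now have a fluid network with a constant external input and independent two-state servers. It satisfies (\ref{eq:stab}). It fits $\Gamma$, because the ring cannot be reached from server 1. The mean content of the ring is finite and does not depend on $s$. By (\ref{eq:final}), the total mean content is strictly larger for $s=c$ than for $s=1$.

Consider the unreliable Jackson network with the same routing and statuses, and with all arrival and service rates multiplied by $\ell$. By Lemma \ref{lem:fluid}, $\E|X^{(c)}|>\E|X^{(1)}|$ for large $\ell$. Finally, multiply all intensities by $\varepsilon$. This does not change the stationary distributions, and it restores the prescribed $\alpha_1$ and $\beta_1$. \qed

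\end{document}
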